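# Go-With-The-Winner up to Capacity: Selecting Among Random Servers in Θ(log log n) Synchronous Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In client-side server selection, each user chooses among a few candidate servers using only the performance it observes. Liu, Sitaraman and Towsley showed that, under light load, a simple go-with-the-winner rule gives every user its required bit rate in $O(\log\log n)$ steps. That rule deadlocks before the system reaches capacity. We show that users can keep its speed and still match a central planner. In our model, $n$ servers each carry $\kappa$ streams, $cn$ users each have $\sigma$ uniformly random candidates, and steps are synchronous. The parameters $\sigma,\kappa,c$ are constants with $\kappa(\sigma-1)\ge2$. For every $c$ below the threshold at which a feasible assignment ceases to exist, we give an algorithm that serves all users within $O(\log\log n)$ steps, with high probability. Users exchange no messages and observe one bit per connection per step. If they know $n$, then $(2+o(1))\log\log n/\log(\kappa(\sigma-1))$ steps suffice at every such load. This is within a factor of six of optimal, even among algorithms in which users exchange unbounded messages with their candidates.

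## I. Introduction

A video player is often given several servers from which it can fetch a stream, possibly in different content delivery networks. It does not know their loads or what other players are doing. It can only open a connection and see whether the bit rate is adequate. A central planner who knew all the candidate lists could instead solve a matching problem. We ask how much capacity and time are lost by doing without the planner.

### A. The limits of the Go-With-The-Winner paradigm

Liu, Sitaraman and Towsley [1] analyzed an algorithm called MaxBitRate. Each user connects to all $\sigma$ of its candidates and keeps the first one that delivers the full rate. With $n$ users and $n$ servers of capacity $\kappa$, that is, at utilization $1/\kappa$, they obtained convergence in $O(\log\log n/\log(\kappa+1))$ steps.

At higher utilization, the trial connections themselves cause congestion. MaxBitRate is parallel peeling of the hypergraph of candidate lists, so it deadlocks when that hypergraph has a nonempty $(\kappa+1)$-core. The table compares the resulting limit on utilization with the planner's limit [3, Table 1].

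| $(\sigma,\kappa)$ | $(2,4)$ | $(4,2)$ | $(3,4)$ | $(3,6)$ |
|---|---|---|---|---|
| MaxBitRate | 84.99% | 66.68% | 68.67% | 63.53% |
| Central planner | 98.04% | 99.82% | 99.93% | 99.99% |

Known methods that close this gap move users along augmenting paths, either sequentially or in a polylogarithmic number of rounds. We know of no earlier algorithm that takes $o(\log n)$ rounds at all loads below capacity, even with message passing.

### B. Our contributions

Throughout, steps are synchronous, candidates are uniformly random, and $\sigma$, $\kappa$ and the number $c$ of users per server are constants. We write $b=\kappa(\sigma-1)$ and assume $b\ge2$. Among systems with at least two choices, this excludes only $\sigma=2$, $\kappa=1$. Let $c^*$ be the planner's threshold.

*(1)* In Section II, we give a trial period of constant length in which each user shortens its list. For every $c<c^*$, MaxBitRate on the shortened lists converges in $O(\log\log n)$ steps with high probability (Theorem 8). The constants depend on $\sigma$, $\kappa$ and $c$. Users need not know $n$.

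*(2)* In Section III, we show that users who know $n$ can converge in $(2+o(1))\log\log n/\log b$ steps for every $c<c^*$ (Theorem 10). The leading term does not depend on the load. It is twice the time that MaxBitRate takes below its own threshold [2].

*(3)* In Section IV, we show that $\log\log n/\log(\sigma b)-O(1)$ steps are necessary, even if users and their candidates exchange unbounded messages (Theorem 11).

## II. Bit Rate Maximization up to Capacity

### A. Problem formulation

There are $n$ servers and $m=\lfloor cn\rfloor$ users. Each user $u$ independently receives a uniformly random ordered list $S_u$ of $\sigma$ distinct servers. All users start together. In each step, a user connects to any subset of its list. A server is *overloaded* if more than $\kappa$ users are connected to it. A connected user *loses* at an overloaded server and *wins* at any other. This is the bit rate model of [1], and winning means receiving the full rate. There is no other feedback.

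An assignment of users to candidates is *feasible* if no server gets more than $\kappa$ users. An algorithm has *converged* when each user has settled on one server and the assignment is feasible.

Let $c^*\le\kappa$ be the supremum of the values of $c$ for which a feasible assignment exists with high probability (w.h.p.), meaning with probability $1-o(1)$. This is the orientability threshold, which is known to be sharp [4]–[6]. We use only its definition. Fix $0<c<c^*$. Unspecified constants may depend on $\sigma,\kappa,c$, and logarithms are natural.

A *partial assignment* gives some users a *home*, with at most $\kappa$ *residents* per server. A server with $\kappa$ residents is *full*. The candidates of a user other than its home are its *alternatives*.

### B. Algorithm Shortlist

The algorithm has constant parameters $L,R,M$. Each user draws a ticket $\chi_u$ uniformly from $[0,1)$ and computes its *slot* $z_u=\lfloor M\chi_u\rfloor$.

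1. **Bid.** Each user has a counter $k_u$, initially zero. There are $R$ frames, each starting with all connections closed. A frame has one step for each pair $(k,z)$ with $0\le k<R$ and $0\le z<M$, in decreasing lexicographic order. In step $(k_u,z_u)$, user $u$ connects to the server in position $k_u\bmod\sigma$ of its list. If it wins, it stays until the frame ends. Otherwise it disconnects and increments $k_u$. The server it holds at the end of the last frame, if any, is its home.

2. **Probe.** There are frames $j=1,\dots,L$ of $M$ steps each. Only users that have a home and no label take part. Such a user is connected to its home throughout the frame, and in step $z_u$ it also connects to all its alternatives. If it wins at an alternative, it records the first such server as its *backup* and takes *label* $j$ when the frame ends.

3. **Shortlist.** Users without a label, including homeless users, are called *seeds*. Seeds connect to all their candidates, and labelled users connect to their homes. There is one step for each $j=L,\dots,1$. If a user with label $j$ loses in step $j$, it adds a connection to its backup. The servers to which a user is finally connected form its *shortlist*.

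4. **Go with the winner.** In every later step, each user with more than one connection checks whether it has won. If so, it *decides* on a winning server and closes its other connections.

Phase 1 lets the users who have lost most often go first. It produces a partial assignment $h$, because the last resident to join a server won while all the others were connected. Phase 4 is MaxBitRate.

Call a user *active* if its shortlist has at least two servers. Loads never increase in phase 4, so a server on which someone decides is never overloaded again. Once all active users have decided, every other server carries only residents, and the algorithm has converged.

### C. Analysis of Algorithm Shortlist

The proof has two parts. We first show that a user can stay undecided only because of an obstruction that branches at least once every $O(L)$ edges. We then show that the fraction of active users can be made doubly exponentially small in $L$. A random graph has no room for such obstructions inside so small a set.

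*Definitions.* Let $G$ be the bipartite graph joining users to their candidates, with list orders and tickets attached. For a set $A$ of servers, let $\operatorname{in}(A)$ be the number of users whose lists lie inside $A$. A set or rule is *local* if its value at a vertex is determined by the ball of some fixed radius around that vertex, without reference to vertex names. Phases 1–3 are local.

Let $\mathbf T$ be the random tree rooted at a server in which each server has $\mathrm{Poisson}(\sigma c)$ child users and each user has $\sigma-1$ child servers. List orders and tickets are independent and uniform. Let $\mathbf T'$ consist of a root user joined to $\sigma$ independent copies of $\mathbf T$.

For a family $\mathcal A$ of trees, let $\mathcal A^+$ be the family in which the root has $\kappa$ children all of whose children root subtrees in $\mathcal A$. Put $K=\max\{1,(\sigma c)^\kappa\}$. A union bound over the $\kappa$ children gives

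$$K\,\mathbb P(\mathbf T\in\mathcal A^+)\le K^2\,\mathbb P(\mathbf T\in\mathcal A)^b\le\big(K\,\mathbb P(\mathbf T\in\mathcal A)\big)^b.\tag{1}$$

A neighbor $x$ of a vertex $p$ *roots a clean branch* of depth $r$, with parent $p$, if the ball of radius $r$ around $x$ in $G-p$ induces a tree in which only $x$ is adjacent to $p$. The children of $x$ then root clean branches of depth $r-1$.

The next two lemmas collect standard facts. They are proved in Appendix A.

**Lemma 1.** *There are constants $C,\varepsilon>0$ with the following properties.*

*(a) For each fixed $\eta\in(0,1]$, w.h.p. every subgraph of $G$ with $w\le e^{-C/\eta}n$ vertices has at most $(1+\eta)w$ edges.*

*(b) W.h.p., $\operatorname{in}(A)\le(1-\varepsilon)\kappa|A|$ for every set $A$ of servers.*

**Lemma 2.** *Let $r=O(\log\log n)$ be even.*

*(a) The fraction of servers (respectively, users) in a local set converges in probability to the probability that the set contains the root of $\mathbf T$ (respectively, $\mathbf T'$).*

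*(b) For each fixed $\rho$ there is a function $\psi_\rho(x)$, tending to zero as $x\to0$, with the following property. If a local set has at most $xn$ vertices in $G$ w.h.p., then in $\mathbf T$ and in $\mathbf T'$ it comes within distance $\rho$ of the root with probability at most $\psi_\rho(x)$.*

*(c) W.h.p., for every vertex $p$, all but at most two neighbors of $p$ root clean branches of depth $r$ with parent $p$.*

*(d) Suppose that $\mathcal A$ is determined by the first $r$ levels and $\mathbb P(\mathbf T\in\mathcal A)=o(1/n)$. Then w.h.p. no server roots a clean branch of depth $r$ that belongs to $\mathcal A$.*

From now on, "clean" means clean to a depth $O(\log\log n)$ that contains everything the argument inspects.

**Obstructions must branch.** For even $\ell$, an *$\ell$-pattern* is a local rule that selects a subgraph and gives each of its vertices an integer threshold $\theta\ge2$. We require every non-backtracking walk on $\ell$ vertices in the subgraph to contain a *thick* vertex, meaning one with $\theta\ge3$. The pattern is *small* if w.h.p. it selects at most $e^{-10C\ell}n$ vertices of $G$.

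For a pattern, let $V_0$ be its vertex set. Let $V_{i+1}$ consist of the vertices $x\in V_0$ with at least $\theta(x)$ neighbors in $V_i$, where only edges of the pattern count. These sets decrease.

Let $H$ be the graph formed by the edges from active users to their shortlists. For a user $u$, let $\theta(u)$ be the size of its shortlist. For a server $s$, let $\theta(s)$ be $\kappa+1$ minus the number of its inactive residents. If $s$ is overloaded in a step of phase 4, then at least $\theta(s)$ undecided active users are connected to it. By induction,

$$\text{every active user undecided after } t \text{ steps of phase 4 lies in } V_{2t}.\tag{2}$$

**Lemma 3.** *For all $L,R,M$, the pair $(H,\theta)$ is a $(4L+4)$-pattern.*

*Proof.* Call an active user a *visitor* of each server on its shortlist other than its home. We use two facts.

(A) If a full server $s$ has a visitor with label $j$, then it has an active resident with a smaller label. Indeed, the visitor won at $s$ in probing frame $j$, so some resident was disconnected and had a label $j'<j$. In step $j'$ of phase 3 the visitor is already connected to $s$. That resident therefore loses and becomes active.

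(B) If the residents and seed visitors of $s$ number more than $\kappa$, then $s$ is overloaded throughout phase 3, so all its residents are active.

By (A) and (B), every full server in $H$ has an active resident. Hence $\theta\ge2$ everywhere. A server with $\theta=2$ either is full with exactly one active resident, or has $\kappa-1$ residents, all inactive.

Consider a non-backtracking walk with no thick vertex. If it contains a seed, then $\sigma=2$ and so $\kappa\ge2$. In that case no server on the walk satisfies the hypothesis of (B), since it would have $\theta=\kappa+1\ge3$.

Let $u,v$ be consecutive users on the walk, in either direction, and let $s$ be the server between them. If $v$ resides at $s$, then $s$ is full and $u$ is a visitor. By (B), $u$ is not a seed, and by (A), $v$ has a smaller label than $u$. If both are visitors, then by (B) they are not both seeds. Thus no two consecutive users are seeds.

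Now start at a labelled user and move along the walk toward its home. The next user, if there is one, has a larger label, and its home lies further on in the same direction. So we reach an end of the walk within $L$ users. Every labelled user is therefore among the first $L$ or the last $L$ users. The walk has at most $2L+1$ users and at most $4L+3$ vertices. ∎

In a rooted tree, a *witness tree of height $i$* at $x$ is a subtree of the pattern, descending from $x$, in which each vertex $y$ at distance less than $i$ from $x$ has $\theta(y)-1$ children. Inside a clean branch, every vertex of $V_i$ has a witness tree of height $i$.

Fix an even $\rho$ that exceeds the locality radius of the pattern by at least two. Let $\mathcal A_i$ be the family of server-rooted trees that have a witness tree of height $i$ at some server of depth $\rho$. At depth $\rho$ and below, the pattern is unaffected by anything attached above the root. Hence, for a server $s$ in $\mathbf T$ or in a clean branch,

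$$\text{if } s \text{ has a witness tree of height } i+\rho,\text{ then the subtree of } s \text{ is in } \mathcal A_i.\tag{3}$$

**Lemma 4.** *For every small pattern there is a constant $C'$ such that $\mathbb P(\mathbf T\in\mathcal A_i)\le\exp(-2^{i/C'})$ for all large $i$.*

The proof is in Appendix B. The size required of the pattern depends on $\ell$ but not on its locality radius, so we are free to take $R$ and $M$ very large.

**Few users are active.** Given a partial assignment, let $D_0$ be the set of all servers. Let $D_{j+1}$ be the set of full servers whose residents have all their alternatives in $D_j$. These sets decrease, and they measure the distance to a vacancy. Every resident of $D_{j+1}$ has its list inside $D_j$, so $\kappa|D_{j+1}|\le\operatorname{in}(D_j)$. By Lemma 1(b), w.h.p. every partial assignment satisfies

$$|D_j|\le(1-\varepsilon)^jn\quad\text{for all } j.\tag{4}$$

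This decay is too slow for our purpose. To improve it we study the *ideal auction*, which is phase 1 without ties. In each frame, user $u$ bids at position $k_u\bmod\sigma$ with priority $k_u+\chi_u$. Each server accepts its $\kappa$ highest bids, and rejected users increment their counters.

Accepted bids are repeated, so the $\kappa$-th highest current bid at a server never decreases. It follows that a bid is rejected exactly when $\kappa$ other users have made higher bids at that server, in this frame or earlier. Indeed, either those bids are all current, or one was rejected and $\kappa$ current bids exceed it.

This has two consequences. First, by induction on frames, deleting users never increases a counter. Second, a server accepts $\min\{\kappa,a\}$ bids, where $a$ is the number of users who have ever bid there.

Say that the auction *settles* if each counter is eventually constant. Every user then has a final home.

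**Lemma 5.** *The ideal auction almost surely settles on $\mathbf T$ and on $\mathbf T'$.*

*Proof.* Run $f$ frames on $G$, and let $U_j$ be the set of users with counter at least $j\sigma$. Let $A$ be the set of all candidates of users in $U_{j+1}$. Each server in $A$ has rejected a bid of priority at least $j\sigma$, so it holds $\kappa$ users of $U_j$. Thus w.h.p.

$$|U_{j+1}|\le\operatorname{in}(A)\le(1-\varepsilon)\kappa|A|\le(1-\varepsilon)|U_j|.$$

By Lemma 2(b), in either tree $U_j$ comes within distance $\rho$ of the root with probability at most $\psi_\rho(c(1-\varepsilon)^j)$. For each $\rho$, let $f\to\infty$ and then $j\to\infty$. ∎

**Lemma 6.** *Suppose that the auction settles on a locally finite tree, and that $s$ is a candidate of $u$ other than its final home. Let $Q$ be the component of $s$ after $u$ is deleted. Then the users of $Q$ have the same final homes as in the auction on $Q$ alone.*

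*Proof.* Suppose first that the tree is finite. By the two consequences above, each server of $Q$ has at least as many final residents in the whole tree as in $Q$ alone. In both auctions, the users housed in $Q$ are exactly the users of $Q$. So each server has the same load in both.

For each user whose two homes differ, draw an arc from the first home to the second. In-degrees equal out-degrees, so any arc would lie on a directed cycle. This would give a cycle in the tree. Hence there are no arcs.

For an infinite tree, delete the users at distance more than $r$ from $s$. The final counter of a user $v$ is then at most its final counter in the whole tree. For any fixed $f$ and all large $r$, it is at least the counter of $v$ after $f$ frames in the whole tree. So the two final counters agree for all large $r$. The same holds in $Q$. In particular, $u$ is not housed at $s$ for large $r$, and the finite case applies. ∎

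**Lemma 7.** *For every $x>0$ there are $L,R,M$ for which the pattern $H$ is small and has at most $xn$ vertices w.h.p.*

*Proof.* Let $q_j$ be the probability that the root of $\mathbf T$ lies in $D_j$ under the final assignment. Apply (4) and Lemma 2(a) after $f$ frames, and let $f\to\infty$. This gives $q_j\le(1-\varepsilon)^j$.

If the root lies in $D_{j+1}$, then it has $\kappa$ residents whose children all lie in $D_j$. None of these children is the home of its parent. By Lemma 6, each of them also lies in $D_j$ for the auction on its own subtree. So (1) gives $Kq_{j+1}\le(Kq_j)^b$. Since $q_j\to0$, we obtain $q_j\le\exp(-\Omega(2^j))$.

In phase 2 with distinct slots, induction on $j$ shows that a user with a home gets a label at most $j$ exactly when it has an alternative outside $D_j$. Under the final assignment on $\mathbf T'$, the root has an alternative in $D_L$ with probability at most $\sigma q_L$, again by Lemma 6.

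Fix $L$. As $R\to\infty$, the ideal assignment after $R$ frames agrees with the final one within distance $2L+2$ of the root, with probability tending to one. Information travels distance at most two per frame, whatever $M$ is. For fixed $R$, as $M\to\infty$, all slots within distance $2R+2L+2$ of the root are distinct with probability tending to one. By Lemma 2(a), we can therefore choose $R$ and $M$ so that w.h.p. there are at most $(\sigma q_L+\exp(-2^L))m$ seeds.

The home of an active labelled user is visited by a seed or by an active user with a larger label. A seed visits at most $\sigma$ servers, and a labelled user visits at most one. So there are at most $\sigma(L+1)\kappa^L$ active users per seed, and

$$|V(H)|\le\exp\big(O(L)-\Omega(2^L)\big)\,n.$$

For large $L$ this is less than both $xn$ and $e^{-10C(4L+4)}n$. ∎

**Theorem 8.** *Let $\sigma,\kappa,c$ be constants with $\kappa(\sigma-1)\ge2$ and $0<c<c^*$. There are constants $L,R,M$ for which Algorithm Shortlist converges within $O(\log\log n)$ steps w.h.p.*

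*Proof.* Choose the parameters by Lemma 7, and put $\ell=4L+4$. Suppose that an active user is undecided after $t$ steps of phase 4. By (2), $V_{2t}$ is nonempty. Every vertex of $V_{i+1}$ has two neighbors in $V_i$, so a non-backtracking walk leads to a thick vertex with three neighbors in $V_{2t-\ell}$.

By Lemma 2(c), one of these neighbors roots a clean branch. Passing to a child if necessary, we find a server of $V_{2t-\ell-1}$ that roots a clean branch. By (3), that branch is in $\mathcal A_{2t-\ell-1-\rho}$. If $t$ is a large constant times $\log\log n$, this family has probability $o(1/n)$ by Lemma 4. Lemma 2(d) completes the proof. ∎

*Note:* A step can be simulated in constant time on an arbitrary-write CRCW PRAM with $O(n)$ processors, since $\kappa+1$ rounds of concurrent writes detect overload. So a cuckoo hash table with $\sigma$ fully random distinct choices and buckets of size $\kappa$, where $b\ge2$, can be built w.h.p. in $O(\log\log n)$ parallel time at every fixed load below its threshold.

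## III. A Leading Constant That Does Not Depend on the Load

The constant in Theorem 8 depends on $c$. We remove this dependence by stopping phase 4 early. The few users who are still homeless then start a wave of trial connections, which spreads outward and is withdrawn in reverse order.

### A. Algorithm Echo

Put
$$t=\big\lceil\sqrt{\log\log n}\,\big\rceil,\qquad g=\Big\lceil\frac{\log\log n}{\log b}\Big\rceil,\qquad F=g+t+1.$$

1. Run Algorithm Shortlist, stopping after $t$ steps of phase 4. Each decided user takes its chosen server as its home. Every other user keeps its old home, if it had one. Call this partial assignment $h'$. Homeless users get *level* $0$.

2. **Outward steps** $j=0,\dots,F-1$. Users with a level connect to all their candidates, and the others connect to their homes. A user without a level that loses in step $j$ gets level $j+1$.

3. **Inward steps** $j=F,\dots,0$. All users with a level begin undecided and connected to all their candidates. The others stay at home. In step $j$, each undecided user of level at most $j$ that wins decides on a winning server and closes its other connections. If $j\ge1$, each user of level $j$ that is still undecided then keeps only its home connection, permanently.

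Loads never increase during the inward steps. As before, the algorithm has converged if all homeless users decide.

### B. Analysis of Algorithm Echo

Call a server *$j$-hot* if it is overloaded in inward step $j$. For $j<F$, a $j$-hot server is also $(j+1)$-hot.

**Lemma 9.** *(a) If $s$ is $j$-hot and $j<F$, then every user connected to $s$ in inward step $j$ has a level, and all its candidates are $(j+1)$-hot.*

*(b) Let $s$ be a $j$-hot server in a clean branch. Then a "hot tree" descends from $s$ for $F-j$ generations of servers. In it, every non-leaf server has $\kappa$ children, every user has $\sigma-1$ children, and the servers of generation $i$ are $(j+i)$-hot.*

*(c) Suppose also that no homeless descendant of $s$ lies at distance less than $4F$. Then generation $i$ of the hot tree lies in $D_{F-j-i}$ for the assignment $h'$.*

*Proof.* (a) Nobody has decided on $s$ in an earlier inward step. So each user connected to $s$ is undecided, and either resides there or has level at most $j$. All these users were connected to $s$ in outward step $j$. Hence $s$ was overloaded then, and its residents have level at most $j+1$. Each of the users in question was therefore connected to all its candidates in inward step $j+1$, and lost at all of them.

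(b) At least $\kappa$ of the users in (a) are children of $s$. Choose $\kappa$ of them and repeat at their children.

(c) We claim that every user $v$ of the hot tree resides at its parent. If not, then $v$ is homeless or resides at a child server $s'$. In the second case, $v$ got its level because $s'$ was overloaded. So a non-resident of smaller level was connected to $s'$, and that user is a child of $s'$ which does not reside at its parent. Repeating, we reach a homeless user within distance $2F$ below $v$. This contradicts the hypothesis.

Thus the residents of each non-leaf server of the hot tree are exactly its $\kappa$ children in that tree. The statement follows by induction from the leaves. ∎

**Theorem 10.** *Let $\sigma,\kappa,c$ be constants with $\kappa(\sigma-1)\ge2$ and $0<c<c^*$, and suppose that users know $n$. There are constants $L,R,M$ for which w.h.p. Algorithm Echo converges within*

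$$\frac{2\log\log n}{\log(\kappa(\sigma-1))}+O\big(\sqrt{\log\log n}\big)$$

*steps.*

*Proof.* The algorithm takes $O(1)+t+2F+1$ steps. We show that w.h.p. all homeless users decide.

**(1) A pattern that covers the servers far from a vacancy.** For a constant $L'$, let $W$ be the set of servers that lie in $D_{L'}$ for $h$ or within distance $2L'$ of $H$. This is a local set. Membership in $D_{L'}$ depends only on the homes of users within distance $2L'$, and $h'$ differs from $h$ only on active users. So $W$ contains $D_{L'}$ for $h'$.

Let $H'$ be the subgraph induced by $W$ and the users whose lists lie inside $W$. Give servers threshold $\kappa+1$ and users threshold $\sigma$. Since $b\ge2$, every edge has a thick end, so $H'$ is a $2$-pattern. If $|V(H)|\le xn$ w.h.p., then (4) and Lemmas 1(b), 2(a) and 2(b) give, w.h.p.,

$$|V(H')|\le(1+\kappa)\big((1-\varepsilon)^{L'}+\psi_{2L'}(x)+o(1)\big)n.$$

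Choose $L'$ large, then $x$ small, and then $L,R,M$ by Lemma 7. Both $H$ and $H'$ are now small. Let $\mathcal A_i$ and $\mathcal A_i'$ be their families from Lemma 4.

**(2) Every $(F-t)$-hot server lies above a rare subtree.** Let $\mathcal B_0$ be the family of trees in which some server of depth at most $4F$ has its subtree in $\mathcal A_t\cup\mathcal A'_t$. The expected number of servers of depth at most $4F$ in $\mathbf T$ is $e^{O(F)}$. Hence

$$\mathbb P(\mathbf T\in\mathcal B_0)\le e^{O(F)}\exp\big(-2^{\Omega(t)}\big)=o(1).$$

Let $s$ be an $(F-t)$-hot server in a clean branch. If $s$ has a homeless descendant at distance less than $4F$, then by (2) that user has a child with a witness tree of height $2t-1$ in $H$. Otherwise, Lemma 9(c) puts generations $0,\dots,t-L'$ of the hot tree inside $W$, so $s$ has a witness tree of height $2(t-L')$ in $H'$. In both cases, for large $n$, (3) shows that the subtree of $s$ is in $\mathcal B_0$.

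**(3) Failure requires many rare subtrees.** Put $\mathcal B_{i+1}=\mathcal B_i^+$. By (1) and $b^g\ge\log n$,

$$\mathbb P(\mathbf T\in\mathcal B_g)\le\big(K\,\mathbb P(\mathbf T\in\mathcal B_0)\big)^{b^g}=o(1/n).$$

Suppose that a homeless user never decides. All its candidates are then $0$-hot. If $\sigma\ge3$, one of them roots a clean branch, by Lemma 2(c). If $\sigma=2$, take either candidate. By Lemma 9(a), it has $\kappa+1\ge3$ users whose candidates are all $1$-hot. One of these users roots a clean branch, and so does its child.

In both cases, a $1$-hot server roots a clean branch. Generation $g$ of its hot tree is $(F-t)$-hot, so the branch belongs to $\mathcal B_g$. By Lemma 2(d), w.h.p. no such branch exists. ∎

## IV. A Lower Bound on Convergence Time

Call an algorithm *$t$-local* if each user's final choice depends only on $n$, on the names and lists of the users within distance $2t$, and on random bits independent of the lists. The bits may be shared. Every algorithm in our model that stops after $t$ steps is $t$-local. This remains true if, in each step, users send arbitrary messages to their candidates and receive arbitrary replies.

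**Theorem 11.** *Let $\sigma,\kappa$ and $c>0$ be constants with $b\ge2$. There is a constant $C_0$ such that, if $t\le\log\log n/\log(\sigma b)-C_0$, then every $t$-local algorithm overloads some server w.h.p.*

The proof is in Appendix C. Since $\sigma\le b+1$, the leading terms in Theorems 10 and 11 differ by a factor of at most $2\log6/\log2<5.2$.

## V. Related Work

The model and MaxBitRate are from [1]. Jiang, Mitzenmacher and Thaler [2] proved that parallel peeling takes $\log\log n/\log b+O(1)$ rounds below the core threshold, and $\Omega(\log n)$ rounds to reach the nonempty core above it. Walzer [3] raised the peeling threshold arbitrarily close to $c^*$ by drawing the lists from a spatially coupled distribution. Here the lists are uniform and cannot be redesigned.

Parallel balanced allocation was studied by Adler et al. [7] and Stemann [8], whose protocols do not reach $c^*$. Our lower bound adapts the symmetric-tree argument of [7] to algorithms that may use names. Lenzen and Wattenhofer [9] obtain much faster protocols by letting users contact additional servers.

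For cuckoo hashing with unit buckets, random-walk insertion works up to the threshold [11], in constant expected time per item [12]. Those results concern one insertion at a time. The argument for (4) comes from [10], [11]. General distributed matching algorithms based on short augmenting paths [13] use messages and a polylogarithmic number of rounds. Brandt et al. [14] and Maus, Nolin and Schager [15] find saturating matchings faster when the minimum degree on one side exceeds the maximum degree on the other, which fails here. Methods based on the distributed local lemma, such as [16], need a failure probability that is small relative to the dependency neighborhood. Lemma 4 has no such requirement.

Phase 1 is deferred acceptance [17] with promotion of rejected proposers, as in the work of Király [18] and Kavitha [19]. The first step of Lemma 4 is a rake-and-compress count in the style of Miller and Reif [20]. We also use witness trees [21], local weak convergence [22], the treatment of short cycles in [2], and the out-and-back form of echo algorithms [23].

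## VI. Conclusion

With uniformly random candidates, synchronous steps and constant parameters satisfying $\kappa(\sigma-1)\ge2$, one bit of feedback lets users operate at every load below a central planner's threshold. The optimal convergence time has the same order at all these loads.

The results are asymptotic. We have not estimated the length of the trial period, during which users are connected only intermittently. Its dependence on $c^*-c$ is open, as is the exact leading constant of the convergence time.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Any $j$ given edges are present with probability at most $(\sigma/n)^j$. Put $C_1=e^2\sigma(1+\kappa)$. The expected number of subgraphs with $w$ vertices and $j\ge w$ edges is at most

$$\binom{n+m}{w}\binom{w^2}{j}\Big(\frac\sigma n\Big)^j\le C_1^w\Big(\frac{e\sigma w}{n}\Big)^{j-w}.\tag{5}$$

Take $j=\lfloor(1+\eta)w\rfloor+1$ and $C=\log(2e\sigma C_1)$. For $w\le e^{-C/\eta}n$, the bound is at most $(e\sigma C_1(w/n)^\eta)^w\le2^{-w}$. It tends to zero for each fixed $w$, so its sum over $w$ tends to zero.

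(b) Put $\gamma=e^{-6C}/(1+\kappa)$. Suppose that $|A|\le\gamma n$ and $\operatorname{in}(A)>3\kappa|A|/4$. Take $A$ together with $a=\lceil3\kappa|A|/4\rceil$ users whose lists lie inside it. Since $b\ge2$, we have $|A|\le\frac23(\sigma-1)a$. This subgraph therefore has at most $\frac53(\sigma-1)a$ vertices, and its edges outnumber its vertices by at least $\frac13(\sigma-1)a$. It also has at most $e^{-6C}n$ vertices, which contradicts (a) with $\eta=1/6$.

For larger sets, fix $c'\in(c,c^*)$ and $\varepsilon\le1/4$ with $\varepsilon\kappa<(c'-c)\gamma^\sigma/2$. If some $A$ with $|A|>\gamma n$ violates (b), choose one and add $\lfloor c'n\rfloor-m$ independent users. W.h.p., at least $(c'-c)\gamma^\sigma n/2$ of them have their lists inside $A$, and the enlarged instance is infeasible. Since $c'<c^*$, a violation has probability $o(1)$. ∎

*Proof of Lemma 2.* W.h.p. all degrees are at most $\log n$, so all balls of radius $O(\log\log n)$ have $n^{o(1)}$ vertices. Fix a tree of even depth with $w=n^{o(1)}$ vertices, and explore $G$ breadth first from a given server.

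At each server, the number of new users has law $\mathrm{Bin}(m-O(w),\sigma/(n-O(w)))$. Its probability at any value up to $w$ is $e^{O(w^2/n)}$ times the $\mathrm{Poisson}(\sigma c)$ probability. The other candidates of these users are new and distinct with probability $1-O(w^2/n)$. So the tree occurs with $e^{O(w^3/n)}=1+o(1)$ times its probability in $\mathbf T$. Given the tree, orders and tickets have the same law in both models.

The same calculation applies from a user and from two roots at once. Chebyshev's inequality then gives (a). It also applies in $G-u$, which is independent of $S_u$. A union bound over the $\sigma m$ pairs $(u,s)$ with $s\in S_u$ gives (d).

For (b), consider the vertices whose ball of radius $2\rho$ has at most $z$ vertices. Any vertex is within distance $\rho$ of at most $z$ of them. By (a), the probability in question is therefore at most $zx/\min\{1,c\}$ plus the probability that the root's ball of radius $2\rho$ has more than $z$ vertices. Take $z=x^{-1/2}$.

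For (c), a ball of radius $r+1$ with two cycles contains a subgraph with $w=O(r)$ vertices and $w+1$ edges. By (5), w.h.p. there is no such subgraph. If the ball around $p$ has at most one cycle, then all but at most two edges at $p$ are bridges of the ball that lead into trees. ∎

### B. Proof of Lemma 4

Put $\eta=1/(10\ell)$. By Lemma 1(a), w.h.p. every subgraph of the pattern in $G$ has at most $1+\eta$ edges per vertex. We assume this in the first two steps.

**(1) The sets $V_i$ shrink geometrically.** Take degrees in the pattern restricted to $V_i$. Let $A=V_i\setminus V_{i+1}$, and let $B$ be the set of vertices of $V_{i+1}$ with degree at least three. Put

$$\Delta=\sum_{x\in V_i}(\deg x-2)\le2\eta|V_i|.$$

The vertices outside $A\cup B$ have degree two and threshold two. They form paths with fewer than $\ell$ vertices, and each path has two edges to $A\cup B$. Also $|B|\le\Delta+2|A|$. The degrees on $A\cup B$ therefore sum to $\Delta+2|A|+2|B|\le3\Delta+6|A|$. Hence

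$$|V_i|\le|A|+|B|+\frac\ell2\big(3\Delta+6|A|\big)\le3(\ell+1)|A|+\frac{|V_i|}2.$$

It follows that $|V_{i+1}|\le\big(1-\frac1{6(\ell+1)}\big)|V_i|$.

**(2) Tall witness trees are rare.** The root of a witness tree needs no support from its parent, so it need not lie in $V_i$. We therefore count directed edges.

Let $X_0$ contain both directions of every edge of the pattern. Put $(p,x)\in X_0$ in $X_{i+1}$ if at least $\theta(x)-1$ arcs $(x,y)$ with $y\ne p$ lie in $X_i$. Let $Y_i$ be the set of thick vertices with at least two outgoing arcs in $X_i$. Both sequences decrease.

With $V_{-1}=V_0$, we claim that $(p,x)\in X_j$ and $p\in V_{j-1}$ imply $x\in V_j$. This is clear for $j=0$. Suppose that $(p,x)\in X_{j+1}$ and $p\in V_j$. By induction, $x\in V_j$. By induction again, $\theta(x)-1$ neighbors of $x$ other than $p$ lie in $V_j$. Hence $x\in V_{j+1}$, as claimed. Applying the claim for $j=1,\dots,i$, we see that if both directions of an edge lie in $X_i$, then both its ends lie in $V_i$.

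Let $P=Y_{i+\ell}\setminus V_i$. From each vertex of $P$, start two walks along distinct arcs of $X_{i+\ell}$. Continue each without backtracking along arcs of $X_{i+\ell-1},X_{i+\ell-2},\dots$, and stop on reaching a thick vertex or a vertex of $V_i$. Each walk has at most $\ell$ arcs and ends in $Y_i\cup V_i$.

The union $J$ of these walks has at most $(2\ell+1)|P|$ vertices. All its arcs lie in $X_i$ and have tails outside $V_i$, so no edge is used in both directions. Vertices of $P$ have out-degree at least two in $J$, and vertices of out-degree zero lie in $V_i\cup(Y_i\setminus P)$. Therefore

$$2|P|-|Y_i|-|V_i|\le|E(J)|-|V(J)|\le\eta(2\ell+1)|P|\le|P|/2.$$

This gives $|Y_{i+\ell}|\le\frac23|Y_i|+2|V_i|$. By step (1), $|Y_i|\le x_in$ for a fixed sequence $x_i\to0$.

Write $a_i=\mathbb P(\mathbf T\in\mathcal A_i)$. A witness tree of height $i+\ell$ contains a vertex of $Y_i$ within distance $\ell$ of its root. Since $Y_i$ is local, Lemma 2(b) gives $a_{i+\ell}\le\psi_{\rho+\ell}(x_i)$. Thus $a_i\to0$.

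**(3) The probability squares.** Suppose that $\mathbf T\in\mathcal A_{i+\ell+\rho}$. The witness tree branches within its first $\ell$ levels, so it contains two distinct servers at depth $\rho+\ell$ of $\mathbf T$. Each has a witness tree of height $i+\rho$, so both their subtrees lie in $\mathcal A_i$, by (3).

Given the first $\rho+\ell$ levels, the subtrees at that depth are independent copies of $\mathbf T$. Let $K'\ge1$ bound the second moment of their number. Then

$$K'a_{i+\ell+\rho}\le(K'a_i)^2.$$

Choose $i_0$ with $K'a_{i_0}\le1/e$. Then $a_{i_0+j(\ell+\rho)}\le\exp(-2^j)$ for all $j\ge0$. Since $a_i$ is nonincreasing, the lemma follows. ∎

### C. Proof of Theorem 11

Fix the algorithm's random bits. All estimates below are uniform in this choice.

Put $d=\sigma\kappa+1$. Let $\Gamma$ be the tree centered at a server in which users have degree $\sigma$, servers within distance $2t$ of the center have degree $d$, and servers at distance $2t+2$ are leaves. Say it has $x$ users and $y$ servers. Its size is $w=x+y=\sigma x+1=O((\sigma b)^t)$.

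A *copy* of $\Gamma$ is obtained by giving its vertices distinct names and ordering its lists. Call a copy *bad* if the algorithm overloads its center when that copy is a component of $G$.

**(1) A constant fraction of copies are bad.** Take a uniformly random copy and a user $u$ adjacent to the center. The information available to $u$ is its ball of radius $2t+1$. This ball consists of $\sigma$ isomorphic subtrees, with uniformly random names and orders. Given the ball, each candidate of $u$ is equally likely to be the center. So $u$ chooses the center with probability $1/\sigma$.

The expected load of the center is thus $d/\sigma=\kappa+1/\sigma$. The load never exceeds $d$, so at least a fraction $1/(\sigma d)$ of the copies are bad.

**(2) Some bad copy is a component.** For $w=O(\log n)$, a given copy is a component of $G$ with probability $(1+o(1))n^{-\sigma x}e^{-\sigma cy}$. The tree has at most $(d!)^w$ automorphisms, so there are at least $n^we^{-O(w)}$ copies.

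The number $Z$ of bad copies that are components therefore has mean at least $ne^{-O(w)}$. This tends to infinity if $C_0$ is large enough. Two distinct copies can both be components only if they are disjoint. In that case, the same formula shows that the joint probability is $1+o(1)$ times the product of the two probabilities. Hence

$$\mathbb E[Z(Z-1)]\le(1+o(1))(\mathbb EZ)^2,$$

and $Z>0$ w.h.p. by Chebyshev's inequality. ∎
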